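\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\title{ON THE FUNCTIONS FOR WHICH THE CONJUGATE GRADIENT METHOD AND
QUASI-NEWTON METHODS COINCIDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact linesearch, the conjugate gradient method and the quasi-Newton
methods of the Broyden family generate the same iterates on a strictly convex
quadratic function, and they terminate finitely. We determine all objective
functions that behave in this way, among the smooth functions with
positive-definite Hessian and superlinear growth. Quadratics are not the only
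ones. The Fletcher--Reeves method and the quasi-Newton methods coincide from
every starting point if and only if the convex conjugate of the objective is
the sum of a quadratic function and a function of the Euclidean norm. On this
infinite-dimensional class the unmodified methods terminate in at most $r$
iterations, where $r$ is the number of distinct eigenvalues of the Hessian at
the minimizer. Among real-analytic functions, this termination property also
characterizes the class.

For the Polak--Ribi\`ere method and real-analytic functions of at least three
variables, exactly one further class appears. It consists of the functions of
the norm and of a Cartan--M\"unzner polynomial, i.e., the functions associated
with isoparametric hypersurfaces in spheres.
\end{abstract}

\section{Introduction}

We study two classical ways of solving the unconstrained problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x), \tag{P}
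\end{equation}
where $f$ is smooth and strictly convex with minimizer $x^*$. They are the
\emph{conjugate gradient method}, henceforth CG, and the \emph{quasi-Newton
methods} of the Broyden family, henceforth QN. Both produce iterates
\[
x_{k+1}=x_k+\alpha_kp_k ,
\]
where we take the steplength $\alpha_k$ to minimize $f$ along the search
direction $p_k$.

When $f$ is quadratic, CG and QN give the same iterates and solve \eqref{P} in
at most $n$ iterations. This theorem has one hypothesis on the method and one on
the function. Forsgren and Odland \cite{FO15} examined the first, by asking
which update matrices produce the equivalence. They remark that the equivalence
fails for general convex functions. Here we examine the second hypothesis, and
ask for which $f$ the equivalence and the finite termination hold.

One might expect that only quadratics qualify. However, for any $H=H^T\succ0$,
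both properties hold for
\begin{equation}\label{example}
f(x)=\min_{z\in\R^n}\Big\{\tfrac12z^THz+\tfrac34\|x-z\|^{4/3}\Big\},
\end{equation}
where, as throughout, the norm is Euclidean. The reason is that a point $x$ and
its gradient $g$ are related by
\[
x-x^*=\big(H^{-1}+cI\big)g,\qquad\text{with a scalar $c$ that depends only on }\|g\| .
\]
We show that this relation is sufficient and, which is the main part of the
work, that it is necessary.

Section~\ref{sec:background} fixes the methods and reviews earlier work. The
results and their proofs are in Section~\ref{sec:results}, and
Section~\ref{sec:conclusions} contains conclusions.

\section{Background}\label{sec:background}

We assume throughout that $n\ge2$, that $f$ is $C^\infty$ with
$\nabla^2f(x)\succ0$ for all $x$, and that $f(x)/\|x\|\to\infty$ as
$\|x\|\to\infty$. Every smooth strongly convex function is of this kind. We
normalize so that $x^*=0$ and $f(0)=0$. Let
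\[
H=\nabla^2f(0),\qquad A=H^{-1},
\]
and let $r$ be the number of distinct eigenvalues of $H$.

The conjugate function $F(g)=\max_x\{g^Tx-f(x)\}$ satisfies the same assumptions
as $f$. It is real-analytic if $f$ is, and $\nabla F$ is the inverse of
$\nabla f$. If $\nabla F$ maps a subspace $Z$ into itself, then on $Z$ it is the
gradient of $F|_Z$. It therefore maps $Z$ onto $Z$, and so does $\nabla f$.

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Exact
linesearch means that $g_{k+1}^Ts_k=0$. Two methods with the same nonoptimal
iterate have the same next iterate if and only if their search directions are
parallel. Once $x_k=0$, all later iterates and gradients are taken to be zero.

\subsection{Conjugate gradient methods}

In CG, $p_0=-g_0$ and $p_{k+1}=-g_{k+1}+\beta_kp_k$. The method of Hestenes and
Stiefel \cite{HS} has two standard extensions to \eqref{P}, due to Fletcher and
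Reeves \cite{FR} and to Polak and Ribi\`ere \cite{PR},
\[
\beta_k^{FR}=\frac{g_{k+1}^Tg_{k+1}}{g_k^Tg_k},\qquad
\beta_k^{PR}=\frac{g_{k+1}^Ty_k}{g_k^Tg_k}.
\]
We call them FR and PR. For both, $y_k^Tp_k=\|g_k\|^2$. With
$W_k=I-s_ky_k^T/(y_k^Ts_k)$ it follows that
\begin{equation}\label{cgdir}
p_{k+1}^{PR}=-W_kg_{k+1},\qquad
p_k^{FR}=-\|g_k\|^2\sum_{i=0}^k\frac{g_i}{\|g_i\|^2},\qquad
y_k^Tp_{k+1}^{FR}=g_{k+1}^Tg_k .
\end{equation}
The null-space of $W_k$ is spanned by $s_k$, and $y_k^TW_k=0$.

On a quadratic function, the iterate $x_{k+1}$ of CG is the minimizer over
$x_0+\spn\{g_0,\dots,g_k\}$; see, e.g., \cite[Chapter 5]{NW}. We denote by
$\bar g_k$ and $\bar\alpha_k$ the gradients and steplengths of CG on
$\frac12x^THx$ with initial gradient $\bar g_0=v$, and use the following
standard facts. The number of iterations equals the number of eigenspaces of $H$
in which $v$ has a nonzero component. We call $v$ \emph{full} if this number is
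$r$. Up to termination, $\bar g_0,\dots,\bar g_{k-1}$ form an orthogonal basis
of $\mathcal K_k(v,H)=\spn\{v,\dots,H^{k-1}v\}$, and $\bar g_k=\pi_k(H)v$. The
polynomial $\pi_k$ has $\pi_k(0)=1$ and leading coefficient
$(-1)^k\bar\alpha_0\cdots\bar\alpha_{k-1}$. Its zeros are the eigenvalues of the
compression of $H$ to $\mathcal K_k(v,H)$. Each $1/\bar\alpha_k$ lies between
the extreme eigenvalues of $H$.

\subsection{Quasi-Newton methods}

In QN the direction solves $B_kp_k=-g_k$, where $B_0=I$ and $B_k$ is updated by a
member of the Broyden family. By Dixon's theorem \cite{Dixon}, with exact
linesearch all members give the same iterates on \eqref{P}, provided that the
matrices remain well-defined and nonsingular. It is therefore enough to treat
the BFGS update. In terms of $M_k=B_k^{-1}$ it reads
$M_{k+1}=W_kM_kW_k^T+s_ks_k^T/(y_k^Ts_k)$, so that
\begin{equation}\label{qndir}
p_{k+1}^{QN}=-W_kM_kg_{k+1},\qquad M_{k+1}y_k=s_k .
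\end{equation}
Thus $y_k^Ts_{k+1}=0$ for both PR and QN. Since $M_0=I$ and $g_1^Tg_0=0$, the
three methods FR, PR and QN always share $x_1$ and $x_2$.

\subsection{Background results}

The equivalence of CG and QN on quadratics goes back to Myers \cite{Myers}; see
also Nazareth \cite{Naz}. The update matrices for which it holds are studied in
\cite{FO15,FO18}, and limited-memory versions in \cite{KON,EF,Bourhis}. In these
results the function is quadratic. For nonquadratic functions, besides Dixon's
theorem, it is known that PR and QN coincide when $n=2$; see Powell
\cite{Powell}. Worst-case examples for FR and PR on strongly convex functions
are given in \cite{DG}.

Finite termination has been obtained for some nonquadratic classes by changing
the method. This is the case for nonlinear scalings of a quadratic
\cite{Sped,BKK} and for conic functions \cite{Dav,GN}. We leave the methods
unchanged. We are not aware of an earlier characterization of the functions on
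which they coincide or terminate, or of an earlier observation that they
terminate on functions such as \eqref{example}.

Our answers are Theorems~\ref{thm:suff}, \ref{thm:FR}, \ref{thm:term}
and~\ref{thm:PR}. The last of them uses a result from differential geometry. A
function is \emph{radial} if it depends only on the norm. A
\emph{Cartan--M\"unzner polynomial} is a homogeneous nonradial polynomial $P$,
of degree $\ell$, such that $\|\nabla P(x)\|^2=\ell^2\|x\|^{2\ell-2}$ and
$\Delta P$ is radial.

\begin{theorem}[M\"unzner \cite{Mun}; see also {\cite[Chapter 3]{CR}}]\label{thm:mun}
Let $n\ge3$, and let $\Sigma$ be a connected hypersurface of the unit sphere of
$\R^n$ with constant principal curvatures. Then there is a Cartan--M\"unzner
polynomial $P$, of degree $1$, $2$, $3$, $4$ or $6$, such that $\Sigma$ and its
nearby parallel hypersurfaces are open pieces of regular level sets of $P$ on the
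sphere. The level sets of this polynomial on the sphere are connected.
\end{theorem}

\section{Results}\label{sec:results}

We begin by naming the class of functions.

\begin{definition}
The function $f$ is a \emph{radial envelope} of a quadratic, or briefly a radial
envelope, if $F(g)=\frac12g^TAg+\psi(\|g\|)$ for some function $\psi$.
\end{definition}

Allowing an arbitrary symmetric matrix in place of $A$ gives the same class. To
explain the name, let $a$ be the smallest eigenvalue of $A$ and write
$A-aI=CC^T$. The function $\varphi(s)=\frac12as^2+\psi(|s|)$ is convex, being the
restriction of $F$ to a line. Conjugation gives
\[
f(x)=\min_z\big\{\tfrac12\|z\|^2+\varphi^*(\|x-Cz\|)\big\}.
\]
The choice $\psi(s)=s^4/4$ gives \eqref{example}.

The next theorem shows that on a radial envelope every run is a run on some
quadratic, which depends on the starting point. The proof uses minimization over
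the span of all previous gradients, a familiar idealization of CG; see, e.g.,
\cite{DT}. It also uses the invariance of Krylov subspaces under shifts, as do
Lanczos methods for trust-region subproblems \cite{GLRT}.

\begin{theorem}\label{thm:suff}
Let $f$ be a radial envelope and let $x_0$ be arbitrary. Then FR, PR and QN
generate the same iterates, the gradients are mutually orthogonal, and $x_r=0$.
Moreover, there is a matrix $\tilde H=\tilde H^T\succ0$ such that
$g_k=\tilde Hx_k$ for all $k$. If $\mu I\preceq\nabla^2f\preceq LI$ everywhere,
then $\mu I\preceq\tilde H\preceq LI$.
\end{theorem}

\begin{proof}
Assume $x_0\ne0$. For $g\neq0$ we have $\nabla F(g)=(A+c(g)I)g$, where $c$ is
radial. Apply the inequality $g^T\nabla F(g)>0$ to eigenvectors of $A$ of any
given norm. This shows that $A+c(g)I\succ0$. In the same way, the bounds on
$\nabla^2f$ give $L^{-1}I\preceq A+c(g)I\preceq\mu^{-1}I$.

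Define a sequence by letting $x_{k+1}$ minimize $f$ over
$x_0+\spn\{g_0,\dots,g_k\}$. Its gradients are mutually orthogonal. The subspace
$\mathcal K_r(g_0,H)$ is invariant under each $A+c(g)I$ and its inverse, so by
induction it contains all $x_k$ and $g_k$. Hence $g_r=0$.

Let $D$ be the symmetric matrix with $Dg_k=c(g_k)g_k$ for the nonzero $g_k$, and
with $D=c(g_0)I$ on their orthogonal complement. Then $x_k=(A+D)g_k$ for all $k$,
and
\[
A+\min_kc(g_k)\,I\ \preceq\ A+D\ \preceq\ A+\max_kc(g_k)\,I .
\]
Put $\tilde H=(A+D)^{-1}$. The functions $f$ and $\frac12x^T\tilde Hx$ have the
same gradient at every $x_k$. So $x_{k+1}$ also minimizes the quadratic over
$x_0+\spn\{g_0,\dots,g_k\}$, and the sequence is the common run of FR, PR and QN
on that quadratic.

Suppose that one of the methods, applied to $f$, has produced $x_0,\dots,x_k$,
with $x_k\neq0$. It has then seen the same data as on the quadratic, so its
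direction is parallel to $s_k$. As $g_{k+1}^Ts_k=0$, the linesearch returns
$x_{k+1}$.
\end{proof}

The last step applies to any method that forms its directions from previous
iterates and gradients and reproduces CG on quadratics, for instance
limited-memory BFGS. The Chebyshev bound carries over as well: with
$\kappa=L/\mu$,
\[
g_k^Tx_k\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}g_0^Tx_0 .
\]

We turn to necessity. For a differentiable function $h$, define
\[
\omega_h(a,b)=\nabla h(a)^Tb-\nabla h(b)^Ta,\qquad
T_h(a,b,c)=\omega_h(a,b)+\omega_h(b,c)+\omega_h(c,a).
\]
These expressions vanish when $h$ is a quadratic form. They also vanish when $h$
is radial and the arguments are mutually orthogonal. Since $x_k=\nabla F(g_k)$,
\begin{equation}\label{T}
T_F(g_{k-1},g_k,g_{k+1})=s_{k-1}^Ty_k-s_k^Ty_{k-1}.
\end{equation}
For PR and QN the right-hand side equals $s_{k-1}^Tg_{k+1}$.

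The next two lemmas describe what agreement of the methods means for a single
run.

\begin{lemma}\label{lem:FR}
If FR and QN generate the same iterates from $x_0$, then the gradients are
mutually orthogonal. If the gradients of a run of FR are mutually orthogonal,
then the matrix $\sum_jx_jg_j^T/\|g_j\|^2$, summed over the nonzero gradients, is
symmetric.
\end{lemma}

\begin{proof}
Suppose that $g_0,\dots,g_k$ are mutually orthogonal, where $k\ge1$, and that
$g_{k+1}\ne0$. By \eqref{cgdir}, for $i,j\le k$,
\begin{equation}\label{gp}
g_j^Tp_i^{FR}=-\|g_i\|^2\quad\text{if }j\le i,\qquad
g_j^Tp_i^{FR}=0\quad\text{if }j>i .
\end{equation}
Hence $s_i^Ty_j=0$ for $i\le k$, $j<k$ and $i\ne j$, and the update formula gives
$M_ky_j=s_j$ for $j<k$. Since $g_{k+1}^Ts_k=0$, we may write
$g_{k+1}=\sum_{j<k}a_jy_j+b$ with $b$ orthogonal to $g_0,\dots,g_k$. Then
$M_kb=b$.

If $p_{k+1}^{FR}$ is parallel to $p_{k+1}^{QN}$, it is orthogonal to $y_k$. Thus
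$g_{k+1}^Tg_k=0$, so $a_{k-1}=0$ and $p_{k+1}^{FR}=-W_kg_{k+1}$. By
\eqref{qndir} there is $\tau\ne0$ such that
\[
M_kg_{k+1}-\tau g_{k+1}=\sum_{j\le k-2}a_j(s_j-\tau y_j)+(1-\tau)b
\]
is a multiple of $s_k$. This vector is orthogonal to $g_k$ and $s_k$ is not, so it
is zero. If $j$ were the largest index with $a_j\ne0$, its inner product with
$g_{j+1}$ would be $-\tau a_j\|g_{j+1}\|^2\ne0$. Hence $g_{k+1}=b$, and the first
claim follows by induction.

A run with orthogonal gradients terminates, so $x_i=-\sum_{l\ge i}s_l$ lies in the
span of the gradients. By \eqref{gp},
$g_j^Tx_i=\sum_{l\ge\max(i,j)}\alpha_l\|g_l\|^2$. This is symmetric in $i$ and
$j$, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem:PR}
Let $k\ge1$. Suppose that PR and QN agree up to $x_{k+1}$, and that
$g_0,\dots,g_k$ are nonzero and lie in the plane $\Pi=\spn\{g_0,g_1\}$. Then the
methods have the same $x_{k+2}$ if and only if
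\[
g_{k+1}\in\Pi,\qquad\text{or}\qquad g_{k+1}\perp\Pi,\qquad\text{or}\qquad
\tau_{k-1}:=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}=1 .
\]
\end{lemma}

\begin{proof}
The vectors $s_k$ and $y_{k-1}$ form an orthogonal basis of $\Pi$, so
$g_{k+1}=ay_{k-1}+b$ with $b\perp\Pi$. Then $M_kg_{k+1}=as_{k-1}+b$, and
$s_{k-1}-\tau_{k-1}y_{k-1}$ is a multiple of $s_k$. The two directions are
therefore $-W_k(ay_{k-1}+b)$ and $-W_k(a\tau_{k-1}y_{k-1}+b)$. The claim follows,
since $\tau_{k-1}>0$ and $W_k$ is injective on $s_k^\perp$.
\end{proof}

\subsection{Equations that only radial polynomials satisfy}

The necessity proofs reduce to the following algebraic statement about CG on the
quadratic $\frac12x^THx$.

\begin{proposition}\label{prop:poly}
Let $r\ge2$ and let $h$ be a homogeneous polynomial of degree $d\ge3$. Suppose
that one of the following identities holds for all full $v=\bar g_0$:
\begin{itemize}
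\item[(a)] $T_h(\bar g_0,\bar g_1,\bar g_2)=0$;
\item[(b)] $\displaystyle\sum_{k=1}^{r-1}
\frac{T_h(\bar g_{k-1},\bar g_k,\bar g_{k+1})}
{\bar\alpha_{k-1}\bar\alpha_k\|\bar g_{k-1}\|^2}=0$;
\item[(c)] $\omega_h(\bar g_{r-2},\bar g_{r-1})=0$.
\end{itemize}
Then $h$ is radial.
\end{proposition}

\begin{proof}
\emph{Step 1: Vectors that are not full.}
Let $v$ have components in exactly $m\ge2$ eigenspaces. Identity (a) extends to
$v$ by continuity. So does (b), with the sum ending at $k=m-1$. Indeed, its $k$th
term is $O(\|\bar g_{k-1}\|^{d-3}\|\bar g_k\|)$, which for $k\ge m$ tends to zero
as full vectors approach $v$.

We restate (c) in terms of the last gradient. For $v\ne0$ not an eigenvector, let
\[
\theta=\frac{v^THv}{v^Tv},\qquad
v^-=\frac{v^TAv}{v^Tv-\theta\,v^TAv}\,(H-\theta I)v .
\]
The denominator is negative by the Cauchy--Schwarz inequality, and $v^-$ is the
only multiple of $(H-\theta I)v$ with $v^TA(v-v^-)=0$. If $v$ is full, then $H$ is
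unreduced tridiagonal in the Lanczos basis of $\mathcal K_r(v,H)$, and it remains
so when the basis is reversed. A run of CG that starts from a suitable multiple of
the last Lanczos vector therefore has $\bar g_{r-1}=v$, with $\bar g_{r-2}$
parallel to $(H-\theta I)v$. Exact linesearch gives $\bar g_{r-2}=v^-$. Hence, by
continuity, (c) implies that $\omega_h(v^-,v)=0$ whenever $v^-$ is defined.

\emph{Step 2: Two eigenvalues.}
Consider a plane spanned by two eigenvectors with different eigenvalues. Let $v$
lie in this plane, with both components nonzero, and let $Sv=\bar g_1$. Here
$\bar g_2=0$ and $(Sv)^-=v$, so each of the three identities gives
\[
\nabla h(v)^TSv=\nabla h(Sv)^Tv .
\]
Consecutive gradients of steepest descent are orthogonal and the function
decreases. Thus $S(Sv)=\varrho v$ with $0<|\varrho|<1$. The same identity at $Sv$
reads $\varrho\nabla h(Sv)^Tv=\varrho^{d-1}\nabla h(v)^TSv$. As $d\ge3$, we get
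$\nabla h(v)^TSv=0$, so $h$ is constant on the unit circle of the plane.

It follows that $h$ has one and the same value at all unit eigenvectors, and this
value is zero if $d$ is odd. Radial polynomials satisfy (a), (b) and (c). After
subtracting one, we may assume that $h$ vanishes on all the planes above. We must
show that $h=0$.

\emph{Step 3: A dominant monomial.}
Suppose $h\ne0$. Choose unit eigenvectors with eigenvalues
$\lambda_1>\dots>\lambda_m$, with $m$ as small as possible, such that $h$ does not
vanish identically on their span. Then $m\ge3$. In the coordinates of this span,
$h(v)=\sum_\nu c_\nu v^\nu$, and by minimality every monomial that occurs has
$\nu_l\ge1$ for all $l$. Take
\[
v_l=\varepsilon^{\gamma_l},\qquad 0=\gamma_1<\gamma_2=1<\gamma_3<\dots<\gamma_m,
\]
with $\gamma_2,\dots,\gamma_m$ linearly independent over the rationals, and let
$\varepsilon\downarrow0$. Different monomials $v^\nu$ of degree $d$ then have
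different orders in $\varepsilon$.

The direction of $\prod_{i<l}(H-\lambda_iI)v$ tends to the $l$th coordinate axis.
Hence $\mathcal K_j(v,H)$ tends to the span of the first $j$ axes, and
\[
\pi_j(\lambda)\to\prod_{i\le j}(1-\lambda/\lambda_i),\qquad
\bar\alpha_{j-1}\to1/\lambda_j,\qquad j\le m .
\]
Let $a_l=1-\lambda_l/\lambda_1$ and $b_l=a_l(1-\lambda_l/\lambda_2)$ be the limits
of $\pi_1(\lambda_l)$ and $\pi_2(\lambda_l)$. Then $a_1=b_1=b_2=0$, $a_2>0$ and
$0\le b_l\le a_l<1$.

The monomial $c_\nu v^\nu$ contributes $c_\nu t_{k,\nu}v^\nu$ to
$T_h(\bar g_{k-1},\bar g_k,\bar g_{k+1})$, where $t_{k,\nu}$ is a signed sum of
products. Each product contains, for every $l$, exactly $\nu_l$ factors of the
form $\pi_j(\lambda_l)$ with $k-1\le j\le k+1$.

\emph{Identity (a).}
Let $1_l$ denote the $l$th unit multi-index. Then
\[
\lim t_{1,\nu}=\sum_l\nu_l\big[(a_l-b_l)-a^{\nu-1_l}(1-b_l)+b^{\nu-1_l}(1-a_l)\big].
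\]
Since $a_1=0$, the middle term vanishes unless $l=1$ and $\nu_1=1$. In that case
its modulus is at most $a_2a_3$. Therefore
\begin{equation}\label{t1}
\lim t_{1,\nu}\ \ge\ a_2(1-a_3)+\frac1{\lambda_2}\sum_{l\ge3}\nu_la_l\lambda_l\ >\ 0 .
\end{equation}
The monomial of lowest order dominates the sum, which contradicts (a).

\emph{Identity (b).}
For $j\ge1$, orthogonality of $\bar g_j$ to $\prod_{i=2}^j(H-\lambda_iI)v$ gives
$\pi_j(\lambda_1)=O(v_{j+1}^2)$, where $v_{m+1}=0$. For $j=1$ it gives
$\pi_1(\lambda_1)=-(a_2+o(1))\varepsilon^2$, and hence
$\|\bar g_1\|=(a_2+o(1))\varepsilon$. Also, $\pi_j(\lambda_2)\to0$ for $j\ge2$, and
$\|\bar g_j\|/v_{j+1}$ is bounded away from zero for $j<m$. It follows that
$t_{k,\nu}=o(\|\bar g_{k-1}\|^2)$ for $k\ge3$.

For $k=2$, a product is $o(\varepsilon^2)$ unless $\nu_1=1$ and all its factors at
$\lambda_1$ and $\lambda_2$ come from $\pi_1$. Such products arise only from the
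components $l\ge3$ of $\nabla h(\bar g_1)^T(\bar g_2-\bar g_3)$. So
$t_{2,\nu}/\|\bar g_1\|^2$ tends to zero if $\nu_1>1$, and otherwise to
\[
-\frac1{a_2}\sum_{l\ge3}\nu_l\,a^{\nu-1_1-1_l}\,\frac{b_l\lambda_l}{\lambda_3}
\ \ge\ -\frac1{\lambda_3}\sum_{l\ge3}\nu_la_l\lambda_l .
\]
Together with \eqref{t1}, this shows that the coefficient of $c_\nu v^\nu$ in (b)
has a limit that is at least
\[
\lambda_1\lambda_2a_2(1-a_3)+(\lambda_1-\lambda_2)\sum_{l\ge3}\nu_la_l\lambda_l>0 .
\]
Again one monomial dominates, which is a contradiction.

\emph{Identity (c).}
We have
\[
\lambda_1-\theta=(\lambda_1-\lambda_2+o(1))\varepsilon^2,\qquad
v^Tv-\theta\,v^TAv=-\Big(\frac{(\lambda_1-\lambda_2)^2}{\lambda_1\lambda_2}+o(1)\Big)\varepsilon^2 .
\]
Thus $v^-_l=\xi_lv_l$, with $|\xi_1|\asymp1$ and $|\xi_l|\asymp\varepsilon^{-2}$ for
$l\ge2$. Now
\[
\omega_h(v^-,v)=\sum_\nu c_\nu v^\nu\sum_l\nu_l\big(\xi^{\nu-1_l}-\xi_l\big).
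\]
As $d-\nu_1\ge2$, the inner sum is dominated by $\nu_1\xi^{\nu-1_1}$. The term with
index $\nu$ therefore has exact order $\sum_{l\ge2}(\gamma_l-2)\nu_l$ in
$\varepsilon$. These orders are distinct, so the sum is not zero for small
$\varepsilon$. This contradicts (c).
\end{proof}

\subsection{Starting points close to the minimizer}\label{sec:close}

Write the Taylor series of $F$ at the origin as
$\frac12g^TAg+\sum_{j\ge3}h_j(g)$, with $h_j$ homogeneous of degree $j$. A
real-analytic $f$ is a radial envelope if and only if all $h_j$ are radial.

In this subsection we assume that some $h_j$ is not radial, and let $h=h_d$ be the
first such term. With $R=F-\frac12g^TAg-\sum_{j<d}h_j$ we have
\begin{equation}\label{split}
\nabla F(g)=Ag+c(g)g+\nabla R(g),\qquad \nabla R(g)=\nabla h(g)+O(\|g\|^d),
\end{equation}
where $c$ is a polynomial in $\|g\|^2$ with $c(0)=0$. We start the methods at
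$x_0=\nabla F(tv)$, so that $g_0=tv$, and let $t\downarrow0$ with $v$ fixed. A
statement holds for \emph{generic} $v$ if it holds outside the zero set of a
nonzero homogeneous polynomial.

\begin{lemma}\label{lem:r2}
Let $r\ge2$ and let $v$ be full. For each of FR, PR and QN, and for $i,j\le r$,
\[
g_j/t\to\bar g_j,\qquad \omega_F(g_i,g_j)/t^d\to\omega_h(\bar g_i,\bar g_j).
\]
For FR and PR, $\alpha_j\to\bar\alpha_j$ for $j<r$. For generic $v$ we have
$g_0^Tg_2\ne0$ for all small $t$.
\end{lemma}

\begin{proof}
Multiply $\sum_{j<d}h_j$ by a radial cutoff function of small support that equals
one near the origin, and add $\frac12g^TAg$. The result is the conjugate of a
radial envelope $\tilde f$. The scaled gradients $\nabla f(tx)/t$ and
$\nabla\tilde f(tx)/t$ converge to $Hx$ in $C^1$ on bounded sets, and they differ
there by $O(t^{d-2})$.

In the scaled variables, each of the first $r$ iterations consists of rational
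operations whose denominators have nonzero limits, and of solving a scalar equation
whose derivative is bounded away from zero. This gives the limits of $g_j/t$ and
$\alpha_j$. It also shows that $g_j$ differs by $O(t^{d-1})$ from the
corresponding gradient of the run on $\tilde f$ with the same $g_0$. By
Theorem~\ref{thm:suff}, $g_i^Tg_j=O(t^d)$ for $i\ne j$. The limit of $\omega_F$ now
follows from
\begin{equation}\label{omegasplit}
\omega_F(g_i,g_j)=\omega_R(g_i,g_j)+\big(c(g_i)-c(g_j)\big)g_i^Tg_j .
\end{equation}
By \eqref{T}, $s_0^Tg_2/t^d\to T_h(\bar g_0,\bar g_1,\bar g_2)$. This is a
homogeneous rational function of $v$, and it is not identically zero by
Proposition~\ref{prop:poly}(a).
\end{proof}

When $r=1$, the quadratic run ends after one step and a different expansion is
needed. For a unit vector $v$, let $\nabla_{\!S}h(v)=(I-vv^T)\nabla h(v)$. We call
$v$ \emph{noncritical} if $\nabla_{\!S}h(v)\ne0$, and then put
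\begin{equation}\label{wPi}
w(v)=\frac{\nabla_{\!S}h(v)}{\|\nabla_{\!S}h(v)\|},\qquad
\Pi(v)=\spn\{v,w(v)\}=\spn\{v,\nabla h(v)\}.
\end{equation}

\begin{lemma}\label{lem:r1}
Let $H=\lambda I$, let $v$ be noncritical, and put
$\varepsilon=\|g_1\|/\|g_0\|$. Then
\[
g_1=\lambda t^{d-1}\big(\nabla_{\!S}h(v)+o(1)\big),\qquad
\varepsilon\asymp t^{d-2},\qquad \|g_2\|=O(\varepsilon\|g_1\|),
\]
and $g_0^Tg_2\ne0$ for all small $t$. For PR, $\|g_3\|=O(\|g_1\|\|g_2\|)$.
\end{lemma}

\begin{proof}
The points $x_1$ and $x_0$ have the same projection on $v^\perp$, and
$g_1\perp v$. By \eqref{split}, these projections are $g_1/\lambda+o(\|g_1\|)$ and
$t^{d-1}(\nabla_{\!S}h(v)+o(1))$. This gives the first two relations.

Near the origin, exact linesearch gives $\|g_{k+1}\|=O(\|x_k+\alpha p_k\|)$ for
every $\alpha$. We have $p_1^{PR}=-g_1-\varepsilon^2g_0$, and the choice
$\alpha=1/\lambda+c(g_1)$ yields
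$\|g_2\|=O(\varepsilon\|g_1\|+\|g_1\|^{d-1})=O(\varepsilon\|g_1\|)$. Next,
$y_1=\lambda s_1+O(\|g_1\|^2)$ and $s_1^Tg_2=0$, so
$p_2^{PR}=-g_2+O(\|g_1\|\|g_2\|)$. The choice $\alpha=1/\lambda$ gives the bound on
$g_3$.

Suppose that $g_0^Tg_2=0$. Since $p_1^Tg_2=0$, the three gradients are mutually
orthogonal. Then \eqref{T} gives
\begin{align*}
0=T_R(g_0,g_1,g_2)&=\nabla R(g_0)^T(g_1-g_2)+O(t\|g_1\|^{d-1})\\
&=\lambda t^{2d-2}\big(\|\nabla_{\!S}h(v)\|^2+o(1)\big),
\end{align*}
which is false for small $t$.
\end{proof}

\subsection{The functions on which FR and QN coincide}

We can now prove the converse of Theorem~\ref{thm:suff}. Analyticity is not
needed here.

\begin{theorem}\label{thm:FR}
The following are equivalent:
\begin{itemize}
\item[(i)] $f$ is a radial envelope;
\item[(ii)] FR and QN generate the same iterates from every $x_0$;
\item[(iii)] FR generates mutually orthogonal gradients from every $x_0$.
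\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} and Lemma~\ref{lem:FR} show that (i) implies (ii) and that
(ii) implies (iii). Assume (iii). By Lemmas~\ref{lem:r2} and~\ref{lem:r1}, all
$h_j$ are radial. For $g\ne0$ let
\[
\hat g=\frac g{\|g\|},\qquad E(g)=(I-\hat g\hat g^T)\,\frac{\nabla F(g)-Ag}{\|g\|}.
\]
Then $E(g)=O(\|g\|^N)$ for every $N$, and (i) says that $E=0$.

We use the following principle. Let $0<\theta<1$, and let $\Lambda\ge0$ satisfy
$\Lambda(t)\le C\Lambda(\theta t)$ on $(0,t_0]$ and $\Lambda(t)=O(t^N)$ for every
$N$. Then $\Lambda=0$ on $(0,t_0]$, because
$\Lambda(t)\le C^k\Lambda(\theta^kt)\to0$.

Fix any $t_0>0$. The first step is a steepest-descent step, so there is
$\theta\in(\frac12,1)$ such that $f(x_j)\le\theta^2f(x_0)$ for $j\ge1$ whenever
$f(x_0)\le2t_0$. For a given run, let $Q$ be the orthogonal projector on the
complement of the span of its gradients. The vector
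$x_j/\|g_j\|-A\hat g_j-E(g_j)$ is parallel to $\hat g_j$. The symmetry in
Lemma~\ref{lem:FR} therefore takes the form
\begin{equation}\label{comm}
\sum_j\big(E(g_j)\hat g_j^T-\hat g_jE(g_j)^T\big)=AQ-QA .
\end{equation}

\emph{Reduction to simple eigenvalues.}
Let $\Omega$ be a skew-symmetric matrix that commutes with $A$, and put
$D(g)=\hat g^T\Omega E(g)=g^T\Omega\nabla F(g)/\|g\|^2$. Multiplying \eqref{comm} by
$\Omega$ and taking the trace gives $\sum_jD(g_j)=0$. The principle applies, with
$C=n$, to the supremum of $|D(\nabla f(x))|$ over $0<f(x)\le t$. Since $t_0$ is
arbitrary, $D=0$.

Take $\Omega=ab^T-ba^T$ with $a$ and $b$ in one eigenspace. It follows that the
component of $\nabla F(g)$ in each eigenspace is a multiple of that of $g$,
whenever the latter is nonzero. By continuity, $\nabla F$ preserves every subspace
$Z$ spanned by one eigenvector from each eigenspace. Runs that start in $Z$ stay in
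$Z$, and $E(g)\in Z$ for $g\in Z$. Every $g$ lies in such a subspace. If $r=1$ we
are done. Otherwise we restrict $f$ to $Z$, and may assume that $A$ is diagonal
with distinct entries.

\emph{Simple eigenvalues.}
Let $\Lambda(t)$ be the supremum of $\|E(\nabla f(x))\|$ over $0<f(x)\le t$. Take
$t\le t_0$ and a number $\eta>\Lambda(\theta t)$. Consider a run with
$0<f(x_0)\le t/\theta$, so that $\|E(g_j)\|\le\eta$ for $j\ge1$. Let $u=\hat g_0$
and $\delta(u)=\min_i|u_i|$.

If $Q=0$, multiplication of \eqref{comm} by $u$ gives $\|E(g_0)\|\le n\eta$. If
$Q\ne0$, then $Q_{ii}\ge1/n$ for some $i$. The off-diagonal entries of $Q$ are
bounded through \eqref{comm}, since $(AQ-QA)_{il}=(A_{ii}-A_{ll})Q_{il}$. The
equation $(Qu)_i=0$ then gives $\delta(u)\le C_1(\|E(g_0)\|+n\eta)$, where $C_1$
depends only on $A$. Hence, if $\delta(u)\ge3C_1n\eta$,
\[
\text{either}\quad\|E(g_0)\|\le n\eta\qquad\text{or}\quad\|E(g_0)\|\ge2n\eta .
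\]
Along the ray $g_0=su$, the value $f(\nabla F(su))$ increases with $s$. Also,
$E(su)$ is continuous and tends to zero as $s\downarrow0$. So the first alternative
holds for all these starting points.

Now let $g=su$ be any gradient with $f(\nabla F(g))\le t$, where $\|u\|=1$. The
functions $u\mapsto E(su)$ and $u\mapsto\log f(\nabla F(su))$ are Lipschitz on the
unit sphere, uniformly for bounded $s>0$. Hence there is $\eta_0>0$, independent of
$t$ and $g$, with the following property. If $\eta\le\eta_0$, there is a unit
vector $u'$ such that
\[
\|u'-u\|\le C_2\eta,\qquad \delta(u')\ge3C_1n\eta,\qquad
f(\nabla F(su'))\le t/\theta .
\]
It follows that $\|E(g)\|\le C_3\eta$. Thus $\Lambda(t)\le C_3\Lambda(\theta t)$
whenever $\Lambda(\theta t)<\eta_0$. In the opposite case the same holds with a
larger constant, because $\Lambda$ is bounded on $(0,t_0]$. The principle gives
$\Lambda=0$ on $(0,t_0]$, and hence $E=0$.
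\end{proof}

The norm in the definition of a radial envelope is tied to the choice $B_0=I$.
Quadratics are singled out as soon as a second initial matrix is allowed.

\begin{corollary}\label{cor:quad}
Suppose that for two nonproportional matrices $B_0\succ0$, QN with initial matrix
$B_0$ and FR with preconditioner $B_0$ generate the same iterates from every
$x_0$. Then $f$ is quadratic.
\end{corollary}

\begin{proof}
By a linear change of variables and Theorem~\ref{thm:FR}, $F(g)-\frac12g^TAg$ is
constant on the level sets of $g^TB_0^{-1}g$, for both matrices. An ellipsoid of one
family meets a whole interval of ellipsoids of the other. The function is therefore
locally constant away from the origin, and so it is zero.
\end{proof}

\subsection{The functions on which the methods terminate}

The next theorem assumes only that one of the methods terminates. In particular, it
characterizes termination in $n$ iterations when $H$ has simple eigenvalues.

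\begin{theorem}\label{thm:term}
Let $f$ be real-analytic, and consider any one of FR, PR and QN. The method reaches
the minimizer in at most $r$ iterations from every $x_0$ in a neighborhood of the
minimizer if and only if $f$ is a radial envelope.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:suff}. If $r=1$, termination means that
$\nabla F(g)$ is parallel to $g$ near the origin, so all $h_j$ are radial.

Let $r\ge2$, and suppose that $h=h_d$ is the first nonradial term. Take $g_0=tv$
with $v$ full and $t$ small. Then $g_0,\dots,g_{r-1}$ are nonzero and $x_r=g_r=0$.
For PR and QN, \eqref{T} gives
\[
\omega_F(g_{r-2},g_{r-1})=T_F(g_{r-2},g_{r-1},g_r)=s_{r-2}^Tg_r=0 .
\]
By Lemma~\ref{lem:r2}, $h$ satisfies identity (c) of Proposition~\ref{prop:poly}.

For FR, \eqref{cgdir} gives $p_k^Ty_{k-1}=g_k^Tg_{k-1}$, and the equation
$g_{k+1}^Tp_k=0$ gives $\beta_{k-1}p_{k-1}^Ty_k=g_{k+1}^Tg_k$. Hence \eqref{T}
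becomes
\[
\frac{T_F(g_{k-1},g_k,g_{k+1})}{\alpha_{k-1}\alpha_k\|g_{k-1}\|^2}
=\frac{g_{k+1}^Tg_k}{\alpha_k\|g_k\|^2}-\frac{g_k^Tg_{k-1}}{\alpha_{k-1}\|g_{k-1}\|^2}.
\]
The sum over $k=1,\dots,r-1$ telescopes to zero. By Lemma~\ref{lem:r2}, $h$
satisfies identity (b). In both cases $h$ is radial, which is a contradiction.
\end{proof}

\subsection{The functions on which PR and QN coincide}

By Lemma~\ref{lem:PR}, PR and QN also agree on any run that stays in a plane. This
leads to a second class of functions.

\begin{definition}
The function $f$ is of \emph{isoparametric type} if $f(x)=\phi(\|x\|,P(x))$ for some
function $\phi$ and some Cartan--M\"unzner polynomial $P$.
\end{definition}

Degree one gives the functions with an axis of rotational symmetry. Degree two gives
the functions of $\|x'\|$ and $\|x''\|$, for an orthogonal splitting $x=x'+x''$. An
example of degree three is a multiple of the determinant on the five-dimensional
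space of symmetric $3\times3$ matrices with trace zero. In degree four there are
examples whose level sets on the sphere are not orbits of a group of isometries
\cite{FKM}. For $P$ of degree $\ell\le6$ and small $\epsilon>0$, the function
$\frac12\|x\|^2+\|x\|^6+\epsilon P(x)$ satisfies our assumptions. It is not a radial
envelope if $\ell\ge3$, since then $H=I$ and the function is not radial.

The following lemma links invariant planes to these polynomials. The focal-point
argument in its proof comes from the theory of transnormal functions; see
\cite{Wang,Miy}. We use the notation \eqref{wPi}.

\begin{lemma}\label{lem:iso}
Let $n\ge3$, and let $h$ be a homogeneous nonradial polynomial such that
$\nabla^2h(v)w(v)\in\Pi(v)$ for all noncritical $v$.
\begin{itemize}
\item[(i)] For noncritical $v$, $\nabla h$ maps $\Pi(v)$ into itself, and
$\Pi(u)=\Pi(v)$ for all but finitely many unit vectors $u\in\Pi(v)$.
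\item[(ii)] If $f$ is real-analytic and $\nabla F$ maps every $\Pi(v)$ into itself,
then $f$ is of isoparametric type.
\end{itemize}
\end{lemma}

\begin{proof}
Along an integral curve $u$ of the field $w$, the derivatives of $u$ and
$\nabla h(u)$ lie in the span of these two vectors. The span is therefore constant.
So $\nabla h(u)\in\Pi(v)$ on an arc of the unit circle of $\Pi(v)$, and hence on the
whole plane. The restriction of $h$ to this circle is a nonconstant trigonometric
polynomial, which has finitely many critical points. This proves (i).

Let $\Sigma$ be a small connected piece, consisting of noncritical points, of a level
set of $h$ on the unit sphere. Let
$\Phi_\sigma(v)=\cos\sigma\,v+\sin\sigma\,w(v)$. The tangent space of $\Sigma$ at $v$
is $\Pi(v)^\perp$, and the derivative of $\Phi_\sigma$ maps this space into itself.
By (i), $\chi(\sigma)=h(\Phi_\sigma(v))$ is thus independent of $v\in\Sigma$.

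If $\chi'(\sigma)\ne0$, then $u=\Phi_\sigma(v)$ is noncritical and
$w(u)=\pm\partial_\sigma\Phi_\sigma(v)$, with the sign of $\chi'(\sigma)$. Hence
$v=\Phi_{\mp\sigma}(u)$. So $\Phi_\sigma$ is an immersion on $\Sigma$, which means
that $\cot\sigma$ is not a principal curvature. The principal curvatures of $\Sigma$
therefore lie in a finite set, and by continuity they are constant.

Theorem~\ref{thm:mun} gives a polynomial $P$ with $\Pi(u)=\spn\{u,\nabla P(u)\}$ on
an open subset of the sphere. Since $\nabla F$ preserves these planes, so does
$\nabla f$. The vectors $x$, $\nabla P(x)$ and $\nabla f(x)$ are thus linearly
dependent on an open set, and by analyticity everywhere. On each sphere, $f$ is then
constant on the regular level sets of $P$, which are connected. By continuity it is
constant on the two remaining level sets, where $P$ is extremal.
\end{proof}

\begin{theorem}\label{thm:PR}
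Let $n\ge3$ and let $f$ be real-analytic. The following are equivalent:
\begin{itemize}
\item[(i)] $f$ is a radial envelope or is of isoparametric type;
\item[(ii)] PR and QN generate the same iterates from every $x_0$;
\item[(iii)] PR and QN generate the same $x_3$ and $x_4$ from every $x_0$ in a
neighborhood of the minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficient:} Radial envelopes are covered by Theorem~\ref{thm:suff}. Let
$f=\phi(\|x\|,P)$. Differentiating $\|\nabla P\|^2=\ell^2\|x\|^{2\ell-2}$ shows that
$\nabla^2P\,\nabla P$ is a multiple of $x$. Also $\nabla^2P\,x=(\ell-1)\nabla P$. So
Lemma~\ref{lem:iso}(i) applies to $h=P$, and by continuity $\nabla f$ maps every
$\Pi(v)$ into itself. Taking limits of such planes, we see that every $x_0$ lies in a
plane preserved by $\nabla f$. Both runs stay in this plane, and they agree by
Lemma~\ref{lem:PR}. Thus (i) implies (ii), which implies (iii).

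\emph{Necessary:} Assume (iii), and assume that $f$ is not a radial envelope. We use
the setting of Section~\ref{sec:close}, with $v$ generic and $t$ small.

Suppose first that $r\ge2$. Then $g_0^Tg_2\ne0$ by Lemma~\ref{lem:r2}, and
$\tau_0\to v^THv/v^TH^2v\ne1$. Lemma~\ref{lem:PR} gives $g_2\in\spn\{g_0,g_1\}$, that
is, $g_2=ay_0$ for a scalar $a$. This is impossible for $r\ge3$, since then
$\bar g_0,\bar g_1,\bar g_2$ are linearly independent. Two cases remain.

\medskip\noindent\emph{The case $r=2$.}
Let $\lambda_1,\lambda_2$ be the eigenvalues. For full $v$, let $Q$ be the orthogonal
projector on the complement of the plane $\spn\{v,Av\}$. It commutes with $A$. Call
$h_j$ \emph{tangent} if $Q\nabla h_j(v)=0$ for all full $v$. In that case
$\nabla h_j$ preserves all these planes.

Suppose that $h_e$ is the first term that is not tangent, and let
$\zeta=Q\nabla h_e$. For $k\le2$,
\[
Qx_k=AQg_k+O(t\|Qg_k\|)+t^{e-1}\big(\zeta(\bar g_k)+o(1)\big).
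\]
As before, write $\bar g_1=Sv$. Since $Qg_0=0$, we obtain
\[
Qx_1=Qx_0=t^{e-1}\big(\zeta(v)+o(1)\big),\qquad
Qg_1=t^{e-1}\big(H\zeta(v)-H\zeta(Sv)+o(1)\big).
\]
Because $\bar g_2=0$, we have $a\to0$. Hence $Qg_2=aQg_1$ and $Qx_2$ are both
$o(t^{e-1})$. On the other hand, $Qx_2=Qx_1-\alpha_1Qg_1$, where the PR steplength
$\alpha_1$ tends to $\bar\alpha_1=1/(\bar\alpha_0\lambda_1\lambda_2)$. Therefore
\[
\zeta(Sv)=(I-\bar\alpha_0\lambda_1\lambda_2A)\,\zeta(v).
\]
By continuity this holds for all full $v$.

On the first eigenspace the matrix on the right is $1-\bar\alpha_0\lambda_2$. This is
the factor by which $S$ multiplies the second component of $v$, and the same holds
with the eigenspaces interchanged. Recall that $S(Sv)=\varrho v$ with
$0<|\varrho|<1$. Using the relation twice gives $\zeta(\varrho v)=\varrho\zeta(v)$,
while homogeneity gives $\zeta(\varrho v)=\varrho^{e-1}\zeta(v)$. So $\zeta(v)=0$,
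contrary to the choice of $e$.

All $h_j$ are thus tangent, and by analyticity $\nabla F$ preserves the planes.
Lemma~\ref{lem:iso}(ii), applied to the polynomial $v^TAv$, gives (i).

\medskip\noindent\emph{The case $r=1$.}
Let $H=\lambda I$, let $h=h_d$ be the first nonradial term, and let $h_*$ be the first
nonzero $h_j$, of degree $d_*$. We take $\|v\|=1$, write $w=w(v)$, and use the
estimates of Lemma~\ref{lem:r1}.

\emph{Step 1: If $v$ is generic, then so is $w$.}
Remove all factors $\|v\|^2$ from $h$. This leaves a polynomial $\tilde h$ of degree
$\tilde d\ge1$, and $w$ is parallel to
$\tilde w=\|v\|^2\nabla\tilde h(v)-\tilde d\,\tilde h(v)v$. Let $p$ be a homogeneous
polynomial that is not divisible by $\|v\|^2$. Modulo $\|v\|^2$,
\[
p(\tilde w)\equiv\big(-\tilde d\,\tilde h(v)\big)^{\deg p}\,p(v).
\]
This is nonzero, since $\|v\|^2$ is irreducible. Hence no nonzero homogeneous
polynomial vanishes at $w(v)$ for all $v$. We may therefore assume that $v$ and $w$
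are both noncritical and that $h_*(v)h_*(w)\ne0$.

\emph{Step 2: The gradients $g_0,\dots,g_3$ lie in a plane.}
Let $w_t=g_1/\|g_1\|$, which tends to $w$, and let $\Pi_t=\spn\{v,w_t\}$. Let $Q_t$
and $Q$ be the orthogonal projectors on $\Pi_t^\perp$ and $\Pi(v)^\perp$.

For $k=0,1$ we have $\tau_k\ne1$. Indeed $\tau_k\to1/\lambda$, and if $\lambda=1$,
then
\[
(s_k-y_k)^Ty_k=\|g_k\|^{d_*}\big(d_*h_*(g_k/\|g_k\|)+o(1)\big)\ne0 .
\]
Since $g_0^Tg_2\ne0$, Lemma~\ref{lem:PR} gives
\begin{equation}\label{g2}
g_2=ay_0=-at\,(v-\varepsilon w_t),\qquad a\ne0 .
\end{equation}
The directions $p_0,p_1,p_2$ lie in $\Pi_t$, so $z=Q_tx_k$ is the same for
$k=0,\dots,3$. By \eqref{split},
\begin{equation}\label{z}
z=Q_t\nabla R(g_k)\qquad\text{whenever }k\le3\text{ and }g_k\in\Pi_t .
\end{equation}
Comparing $k=1$ with $k=2$ gives $Q\nabla h(w)=0$ in the limit. That is,
\begin{equation}\label{inv}
w(w(v))=\pm v\qquad\text{for generic }v,
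\end{equation}
and in particular $\nabla h(w)^Tv\ne0$.

Suppose that $g_3\perp\Pi_t$ for a sequence of values $t\downarrow0$. Then
$s_1^Tg_3=0$, and \eqref{T} gives
\[
0=T_F(g_1,g_2,g_3)=\omega_F(g_1,g_2)+\nabla R(g_3)^T(g_1-g_2).
\]
Insert \eqref{omegasplit} and \eqref{g2}. The terms that contain $\nabla R(g_2)$ or
$\nabla R(g_3)$ are $o(\|g_1\|^{d-1}\|g_2\|)$. After division by $a$ we get
\[
\big(c(g_1)-c(g_2)\big)\|g_1\|^2=t\,\|g_1\|^{d-1}\big(\nabla h(w)^Tv+o(1)\big).
\]
The left-hand side is zero, or has the exact order of an integer power of
$\|g_1\|\asymp t^{d-1}$. The right-hand side has exact order $t^{1+(d-1)^2}$. This is
a contradiction, because $d-1\ge2$. By Lemma~\ref{lem:PR} with $k=2$, we conclude that
$g_3\in\Pi_t$. Thus \eqref{z} holds for $k=0,1,2,3$.

\emph{Step 3: The polynomial $h$ satisfies the hypothesis of Lemma~\ref{lem:iso}.}
Let $\delta=\|w_t-w\|$. By \eqref{inv}, the map $w(\cdot)$ is a local diffeomorphism
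of the sphere at $w$. So $v_t=\pm w(w_t)$, with the sign in \eqref{inv}, satisfies
$\|v_t-v\|\asymp\delta$. Both $v_t$ and $v$ are orthogonal to $w_t$, so $\|Q_tv_t\|$
is the sine of the angle between them. Hence
\begin{equation}\label{tilt}
\|Q_t\nabla h(w_t)\|\asymp\delta .
\end{equation}
Equation \eqref{z} for $k=1$ and $k=2$ now gives
\[
\delta=O(\|g_1\|)+O\big((\|g_2\|/\|g_1\|)^{d-1}\big)
=O(t\varepsilon+\varepsilon^{d-1})=o(\varepsilon).
\]
Equation \eqref{z} for $k=2$ and $k=3$, together with \eqref{g2}, gives
\[
Q_t\nabla h(v-\varepsilon w_t)=O(\|g_2\|)+O\big((\|g_3\|/\|g_2\|)^{d-1}\big)
=o(\varepsilon).
\]
Replacing $Q_t$ and $w_t$ by $Q$ and $w$ causes an error $O(\delta)$. Thus
$Q\nabla h(v-\varepsilon w)=o(\varepsilon)$. As $Q\nabla h(v)=0$, it follows that
$Q\nabla^2h(v)w=0$. By continuity this holds for all noncritical $v$.

\emph{Step 4: The higher-order terms.}
Now call $h_j$ \emph{tangent} if $\nabla h_j(v)\in\Pi(v)$ for all noncritical $v$. By
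Lemma~\ref{lem:iso}(i), $\nabla h_j$ then preserves $\Pi(v)$. Consequently
$Q_t\nabla h_j(u)=O(\delta)$ for unit vectors $u\in\Pi_t$.

Suppose that $h_{d+e}$, with $e\ge1$, is the first term that is not tangent. Choose the
generic $v$ so that also $Q\nabla h_{d+e}(v)\ne0$. Equation \eqref{z} for $k=0,1,2$
gives
\begin{align*}
z/t^{d-1}&=t^e\,Q\nabla h_{d+e}(v)+O(\delta+t^{e+1}),\\
z/\|g_1\|^{d-1}&=Q_t\nabla h(w_t)+O(\|g_1\|\delta+\|g_1\|^e),\\
z/\|g_2\|^{d-1}&=O(\delta+\|g_2\|^e).
\end{align*}
By \eqref{tilt}, the last two relations imply that $\delta=O(\|g_1\|^e)=o(t^e)$, and
then that $z=o(t^{d-1+e})$. This contradicts the first relation.

All $h_j$ are thus tangent, and by analyticity $\nabla F$ preserves every $\Pi(v)$.
Lemma~\ref{lem:iso}(ii) gives (i).
\end{proof}

The proof shows that the second class contributes only when $r\le2$. If $H$ has at
least three distinct eigenvalues, then for a real-analytic $f$ it makes no difference
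which version of CG is compared with QN.

\subsection{Remarks on the smoothness assumptions}

Some smoothness at the minimizer is needed in Theorem~\ref{thm:FR}. Let $n=2$, let
$\vartheta$ be the polar angle of $g$, and take
\[
F(g)=\tfrac12\|g\|^2(1+\epsilon\cos6\vartheta)
\]
with $\epsilon>0$ small. Then $f$ is strongly convex, has a Lipschitz gradient, and is
analytic away from the origin. It is not a radial envelope. The derivative of
$\cos6\vartheta$ changes sign under a quarter turn, so $\omega_F(g_0,g_1)=0$ for every
run. With $g_1^Ts_0=0$ this gives $y_0^Tx_1=0$. Hence $p_1$ is parallel to $x_1$, and
all three methods terminate in two iterations.

In Theorems~\ref{thm:term} and~\ref{thm:PR}, analyticity serves to pass from the
Taylor series of $F$ to $F$ itself. We do not claim these two theorems for functions
that are only $C^\infty$.

\section{Conclusions}\label{sec:conclusions}

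We have determined the objective functions for which the classical connection between
CG and QN holds. For FR they are exactly the radial envelopes of quadratics, by
Theorem~\ref{thm:FR}. On such a function each run is a run on a quadratic, so
orthogonal gradients, finite termination and the Chebyshev bound all survive. By
Corollary~\ref{cor:quad}, what singles out the quadratics is that the connection holds
for them in more than one inner product.

Among real-analytic functions, the radial envelopes are also the only ones on which FR,
PR or QN always terminates in $r$ iterations. For PR, the only other source of
agreement with QN is that all runs are planar, and for $n\ge3$ this forces $f$ to be of
isoparametric type. These results complement the description in \cite{FO15,FO18} of the
update matrices for which the connection holds.

Theorem~\ref{thm:term} leaves open whether there is a real-analytic function on which
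one of the methods terminates from every starting point, but sometimes needs more than
$r$ iterations. All our statements assume exact linesearch and exact arithmetic.

\end{document}
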